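# Exact Re-Training at a Cost Proportional to the Data Modification in Large-Scale Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** When some entries of a large training matrix change, bounds on the new classifier can be computed in time proportional to the number of changed entries. The classifier itself is generally taken to require a pass over the data. We show that the $L_2$-regularized support vector machine and quantile regression can be maintained *exactly* at nearly the cost of the bounds, through an unlimited stream of entry, instance and feature modifications. The algorithm is deterministic and correct on every input. If the margins have bounded density and the rows have no dominant entries, then at fixed regularization its expected amortized cost per modified entry is polylogarithmic in the number of instances and independent of the number of features. We also prove that, in an analytic model of exact computation, no such algorithm exists for the squared hinge or logistic loss. For the logistic and smoothed hinge losses on arbitrary data, the same cost gives confidence bounds of width $O(n^{-1/2})$ that do not widen as modifications accumulate.

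## 1 Introduction

Consider a linear classifier trained on a matrix $X\in\mathbb R^{n\times d}$ that keeps changing. Hanada, Shibagaki, Sakuma and Takeuchi [1] distinguish three kinds of change: scattered entries, whole instances and whole features. For a set $\mathcal M$ of modified entries, they enclose the new optimal solution in a region computed in $O(|\mathcal M|)$ time. They settle for a region because re-training, even with a warm start, reads all of $X$. Some labels therefore remain undetermined, and as the solution drifts one must eventually re-train.

We show that for the support vector machine (SVM) this compromise can be avoided. Concretely, suppose that each row has norm at most $1$ and at most $s$ nonzero entries, each of size at most $\beta$. Put $\mu=s\beta^2$. Thus $\mu=1$ for bounded dense features scaled by $d^{-1/2}$, and for normalized one-hot encodings of $s$ categorical attributes. Let $\lambda$ be the regularization parameter, let $1/\sigma$ bound the density of the margins (§2.3), and put $\kappa=1/(\lambda\sigma)$. Our main result, Theorem 2, maintains the exact primal and dual solutions using

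$$O\big(\mu\kappa^2(\kappa+\log^2 n)\big)$$

expected amortized operations per modified entry, plus at most one quadratic program of expected size $O(\kappa)$.

For dense data and constant $\mu$ and $\kappa$, the costs compare as follows, with $\tilde O$ hiding powers of $\log n$ and of the input precision.

| Method | Output | One entry | One instance | One feature |
|---|---|---|---|---|
| Warm-started re-training | solution | $\Omega(nd)$ | $\Omega(nd)$ | $\Omega(nd)$ |
| Hanada et al. [1] | bounds | $O(1)$ | $O(d)$ | $O(n)$ |
| Theorem 2 | exact solution | $\tilde O(1)$ | $\tilde O(d)$ | $\tilde O(n)$ |

Entries and features are the difficult cases. One modified entry can turn an instance into a support vector and change all $d$ coefficients, yet on average we cannot afford to read even one row. The key is a new screening bound (Theorem 1). It shows that about $s/(\mu\kappa)$ entry modifications together disturb the other margins no more, in expectation and up to a constant, than one instance modification can.

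We also study smooth losses. Theorem 3 tracks logistic regression and the smoothed-hinge SVM within $O(1/(\lambda\sqrt n))$ at the same cost, without any distributional assumption. Theorem 4 shows that exact updates for the squared hinge and logistic losses must read $\Omega(nd)$ stored numbers, whatever was precomputed. So the kink of the hinge loss, which makes the bounds of [1] weaker, is what makes exact updates cheap.

### 1.1 Related Works

Bounds on the re-trained solution were developed for instance modifications in [2, 4], for arbitrary entries in [1], and for added or removed instances and features in [3]. Exact incremental SVM algorithms [5, 6] follow a solution path and update the margins of all instances along it. Warm starts [7] reduce the number of passes. For least squares, low-rank update formulas cost $O(d^2)$ per instance and $O(nd)$ per feature (see [3], and [8] for the dynamic complexity). Exact unlearning methods such as [9] reproduce the output distribution of a specially designed randomized learner after instance deletions. We know of no earlier method that maintains the exact SVM at a cost per entry that is sublinear in both $n$ and $d$.

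Several of our ingredients are known:

- Fixing dual variables whose values are certain is safe sample screening [10]. Portnoy and Koenker [11] similarly aggregate observations with known residual signs in quantile regression.
- Optimizing only the remaining variables is a form of the partial optimization of [1].
- Postponing a check until the accumulated drift could change its outcome is used in [12, 13].
- Lemma 1 is the stability bound of Bousquet and Elisseeff [14].
- Our random model includes a smoothed model in the sense of Spielman and Teng [15].
- Theorem 4 adapts the parameter counting of Frandsen, Hansen and Miltersen [16].

Stability charges a modified entry as much as a modified row, so on its own it leads to a cost of at least $s$ per entry. Theorem 1 and its amortized analysis remove this factor.

## 2 Problem Setup and Background

### 2.1 Notations

We write $[n]=\{1,\dots,n\}$ with $n\ge2$, and $\|\cdot\|$ for the Euclidean norm. For a random variable, $\|Y\|_{L^p}=(\mathbb E|Y|^p)^{1/p}$. As in [1], hats mark old quantities and tildes mark new ones. An arithmetic operation, a comparison and an access to a matrix entry each have unit cost. The nonzero entries of a row can be listed in $O(s)$ time.

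### 2.2 Regularized Learning Problems with a Piecewise Linear Loss

Let $Z$ have rows $z_1,\dots,z_n\in\mathbb R^d$, let $\tau\in\mathbb R^n$, and let $\nu\in[0,1]$. We study

$$\min_{w\in\mathbb R^d}\ \frac1n\sum_{i\in[n]}\max\big\{\nu(\tau_i-z_i^\top w),\,(\nu-1)(\tau_i-z_i^\top w)\big\}+\frac\lambda2\|w\|^2. \tag{1}$$

**Example (SVM and quantile regression).** The SVM has $\nu=1$, $\tau_i=1$ and $z_i=y_ix_i$. Regression at quantile $\nu$ has $\tau_i=y_i$ and $z_i=x_i$.

Put $\rho=1/(\lambda n)$. Up to a factor $1/n$, the dual problem is

$$\max_{\alpha\in[\nu-1,\nu]^n}\ \tau^\top\alpha-\frac\rho2\|Z^\top\alpha\|^2. \tag{2}$$

Define the *residual* $r_i=z_i^\top w-\tau_i$. A pair $(w,\alpha)$ is optimal if and only if

$$w=\rho Z^\top\alpha,\qquad \alpha_i\in S(r_i):=\begin{cases}\{\nu\}&(r_i<0),\\ [\nu-1,\nu]&(r_i=0),\\ \{\nu-1\}&(r_i>0).\end{cases} \tag{3}$$

The optimal $w$ is unique, while $\alpha$ need not be. From now on $w$, $\alpha$ and $r_i$ refer to an optimal pair. We will repeatedly use $|\alpha_i|\le1$ and the fact that

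$$a\in S(r),\ a'\in S(r')\quad\Longrightarrow\quad |a-a'|\le1\ \text{ and }\ (a-a')(r-r')\le0. \tag{4}$$

### 2.3 Streams of Small Data Modifications

The $t$-th modification names a row $i_t$ and an integer $1\le k_t\le2s$, and overwrites at most $k_t$ entries of that row. A general set $\mathcal M$ is processed row by row. Deleting an instance sets its row to zero, and inserting one fills a zero row; $\rho$ stays fixed. We assume that at all times

$$\|z_i\|\le1,\qquad \|z_i\|_\infty\le\beta,\qquad z_i\text{ has at most }s\text{ nonzero entries}. \tag{5}$$

Enlarging $\beta$ if necessary, we have $\mu=s\beta^2\ge1$. Write $z_i^{(t)}$ for row $i$ after $t$ modifications. The next property, named to follow Properties A and B of [1], is used only to bound the running time.

**Property C** (for the data stream). The pairs $(i_t,k_t)$ are nonrandom, although unknown to the algorithm. The histories $(\tau_i,z_i^{(0)},z_i^{(1)},\dots)$ are independent across $i$. For all $i$ and $t$, and every fixed $v$ with $\|v\|\le1/\lambda$,

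$$\Pr\big(|v^\top z_i^{(t)}-\tau_i|\le\delta\big)\le\delta/\sigma\qquad\text{for all }\delta\ge\rho. \tag{6}$$

Decreasing $\sigma$ if necessary, we have $\kappa:=1/(\lambda\sigma)=n\rho/\sigma\ge1$. No independence across time or across features is required. Here are three cases in which the property holds.

1. *Quantile regression.* The design and its modifications are arbitrary and fixed. The responses are independent, with densities at most $1/(2\sigma)$.
2. *SVM on slightly perturbed data.* Take any fixed stream, and multiply instance $i$ throughout by one independent factor $\xi_i$, uniform on $[1-\eta,1]$ with $0<\eta\le1$. Then (6) holds with $\sigma=\eta/4$. Indeed, for $\delta<1/2$, the inequality $|\xi_iu-1|\le\delta$ forces $u\ge1/2$ and confines $\xi_i$ to an interval of length $4\delta$. For $\delta\ge1/2$ the bound is trivial. If $\xi_i$ is uniform on a grid of spacing at most $\rho$, then $\sigma=\eta/5$ works.
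3. *SVM on random data.* The same calculation covers independent instances whose norm, given their direction, has density at most $1/\eta$.

### 2.4 Decision Making by the Exact Solution

Writing down $d$ coefficients after each modification would exceed our budget. We keep $w$ in the form

$$w=g+\rho\sum_{i\in W}\alpha_iz_i, \tag{7}$$

where $g$ is an explicit array and $W$ is a small *working set* of rows. A coefficient then costs $O(1+|W|)$ operations. The score of a test instance costs that much per nonzero feature. Every test label is thus determined, and no criterion for when to re-train is needed.

## 3 Residual Bounds after Small Data Change

Our first theorem bounds the movement of every residual. It is deterministic.

**Theorem 1.** *Suppose that the old and new data satisfy (5) and differ in at most $q_i$ entries of row $i$. Put $a_i=2\beta^2q_i/\lambda$, and let $c\ge n^{-1}\sum_ia_i$. Then*

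$$|\tilde r_i-\hat r_i|\le a_i+U\qquad\text{for all }i\in[n]$$

*in each of the following cases.*

*Case (i) Only one row is modified, and $U=2\rho$.*

*Case (ii) The modification is arbitrary, and*

$$U=c+\rho+\sum_{i:\,|\hat r_i|\le a_i+c}\min\{a_i+c,\rho\}. \tag{8}$$

*In particular, if $|\hat r_i|>a_i+U$, then every new dual optimal solution has $\tilde\alpha_i=\hat\alpha_i$.*

The proof is in Appendix A.1. Under Property C, with $k=\sum_iq_i$ and $c=n^{-1}\sum_ia_i$, Lemma 2 gives

$$\mathbb E\,U\le\rho\,(1+10\mu\kappa k/s).$$

Stability would give $2\rho k$ when the $k$ entries lie in different rows.

A Euclidean ball around $\hat w$ cannot give this rate, because $k$ modifications in one column can move that coefficient by about $\rho\beta k$. The proof separates this part of the movement, which is small in $L_1$ norm and so barely affects the residuals. The rest is driven only by the few rows whose optimality conditions can be broken, and these are the rows in the sum (8).

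## 4 Partial Optimization for Obtaining Exact Solutions

By Theorem 1, optimizing only the dual variables with $|\hat r_i|\le a_i+U$ is exact re-training. It remains to find those rows without scanning the data, and to keep $U$ small over a long stream.

Put $b=s/(\mu\kappa)$ and $c=2\sigma/n$. We cut the stream into *blocks*. A modification with $k_t>b$ forms a *long* block by itself. The other modifications are grouped greedily into *short* blocks of consecutive modifications with $\sum k_t\le b$.

Hats now refer to the start of the current block. Let $a_i$ be $2\beta^2/\lambda$ times the sum of $k_t$ over the modifications of row $i$ so far in the block. In a short block,

$$\sum_ia_i\le2\beta^2b/\lambda=2\sigma=nc. \tag{9}$$

In a long block the algorithm uses $U=2\rho$. In a short block it uses (8) with the sum restricted to $i\in W$. It also keeps a clock $\Theta$ and keys $K_i$ that satisfy

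$$K_i-\Theta\le|\hat r_i|\qquad\text{for all }i\in[n]. \tag{10}$$

**Algorithm 1.** Start with $\Theta=0$, $K_i=|\hat r_i|$, $a_i=0$ and $W=\emptyset$. All rows count as inspected in the first block. Process each modification as follows.

1. If it starts a new block, *close* the previous one. Store the current solution as $(\hat w,\hat\alpha)$, set $\Theta\leftarrow\Theta+U$ and $K_i\leftarrow K_i-a_i$, and reset all $a_i$ to $0$ and $W$ to $\emptyset$.
2. Write the new entries, and update $a_{i_t}$ and $U$.
3. While some $i\notin W$ has $K_i-\Theta\le a_i+U$:
   - if $i$ has not been inspected in this block, *inspect* it by computing $\hat r_i$ and setting $K_i\leftarrow\Theta+|\hat r_i|$;
   - otherwise add $i$ to $W$ and update $U$.
4. Maximize (2) over $(\alpha_i)_{i\in W}$, with $\alpha_i=\hat\alpha_i$ for $i\notin W$.

**Theorem 2.** *Assume (5), and let an optimal pair for the initial data be given. After $O(ns+d)$ operations of initialization, Algorithm 1 has the following properties, where $m_t$ is the size of $W$ after modification $t$.*

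*(i) For every stream, it holds an exact optimal pair after every modification, with $\alpha$ explicit and $w$ in the form (7). Step 4 is a convex quadratic program over a box, in $m_t$ variables.*

*(ii) Under Property C, $\mathbb E\,m_t^p\le C_p\kappa^p$ for every $t$ and every integer $p\ge1$, where $C_p$ depends only on $p$.*

*(iii) Under Property C, for every $T$, the expected number of operations for the first $T$ modifications, apart from solving these programs, is*

$$O\Big(\kappa(\kappa+\log^2n)\Big(s+\sum_{t\le T}\min\{s,\ \mu\kappa k_t\}\Big)\Big). \tag{11}$$

The proof is in Appendix A.2.

Precision does not build up along the stream. Suppose that the entries, the $\tau_i$, $\nu$ and $\rho$ are $L$-bit fixed-point numbers. Rows outside $W$ have $\hat r_i\ne0$, and hence $\hat\alpha_i\in\{\nu-1,\nu\}$. The coefficients in Step 4 therefore have $O(L+\log n)$ bits. A rational convex quadratic program can be solved exactly in time polynomial in its encoding length [17]. By (ii), the whole expected amortized cost is

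$$\mu\cdot\operatorname{poly}(\kappa,L,\log n)\quad\text{operations per modified entry.}$$

When $\mu$ is large, (11) still gives $O(s\kappa(\kappa+\log^2n))$ per modified row.

The initial solution need not be given. Zero rows satisfy (6), as the case $v=0$ shows, so we can start from $Z=0$ and insert the instances one at a time. We can then delete and restore each instance in turn. Exact training *and* exact leave-one-out cross-validation thus take $O(d+ns\kappa(\kappa+\log^2n))$ expected operations and $3n$ small programs.

## 5 Smooth Losses and Lower Bounds

### 5.1 Bounds That Do Not Widen

Let $\phi$ be convex with a $\gamma^{-1}$-Lipschitz derivative, and suppose that $\phi'(-\infty)=-1$ and $\phi'(+\infty)=0$. This covers the logistic loss and the smoothed hinge loss of [1]. Let $w_\phi^{(t)}$ minimize

$$\frac1n\sum_i\phi(w^\top z_i^{(t)})+\frac\lambda2\|w\|^2. \tag{12}$$

The function $F=1+\phi'$ is a distribution function, and $\phi'$ is the expected derivative of a hinge whose threshold is drawn from $F$. For the smoothed hinge, $F$ is uniform on $[1-\gamma,1]$. This classical representation lets the algorithm supply the randomness itself.

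Fix an integer $R\ge1$. Replace row $i$ by $R$ copies with thresholds $\tau_{il}=F^{-1}(V_{il})$, where the $V_{il}$ are independent and uniform on $((l-1)/R,\,l/R)$. Run Algorithm 1 on these $nR$ rows with $\nu=1$. Let $w^{(t)}$ be its solution once modification $t$ has been applied to all copies.

**Theorem 3.** *Consider any fixed stream satisfying (5). For every $t$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\|w^{(t)}-w_\phi^{(t)}\|\le\varepsilon:=\frac{1+\sqrt{2\ln(1/\delta)}}{2\lambda R\sqrt n}.$$

*Put $\kappa_R=\max\{1,2R/(\lambda\gamma)\}$. The expected amortized cost per modified entry is $O(R\mu\kappa_R^2(\kappa_R+\log^2(nR)))$ operations, plus at most $R$ quadratic programs whose sizes satisfy Theorem 2(ii) with $\kappa_R$.*

The proof is in Appendix A.3. On the stated event, $x^\top w^{(t)}\pm\varepsilon\|x\|$ bound the optimal score of every test instance $x$ simultaneously. These bounds hold with high probability, whereas those of [1] always hold. In exchange, their width does not depend on how much of the data has changed.

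### 5.2 When Exact Re-Training Must Read Everything

We use a generous model. The old matrix is preprocessed, at no cost and in any way, into countably many stored real numbers. Then new values $x$ for a fixed set of entries arrive, and the method must output the exact new $w$. We count only the stored numbers that it reads.

The method is *analytic* if there is a countable, data-independent family of real-analytic maps, each defined on an open set, with the following property. Whenever the method reads the numbers $h\in\mathbb R^T$, its output is $G(h,x)$ for some $G$ in the family.

Every program using arithmetic, comparisons, rounding, random bits and fixed analytic subroutines is analytic, with one map for each execution trace. This includes Algorithm 1 when Step 4 enumerates active sets.

**Theorem 4.** *Let all entries range over $(-d^{-1/2},d^{-1/2})$, and consider any exact analytic method. The following hold for almost every old matrix and almost every $x$.*

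*(i) For (12) with the logistic loss and any $\lambda>0$, modifying one entry requires $(n-1)(d-1)$ reads.*

*(ii) For (12) with $\phi(u)=\frac12\max\{0,1-u\}^2$ and $\lambda>1$, modifying one feature requires $n(d-1)$ reads. The same holds for $\phi(u)=\frac12(1-u)^2$ and any $\lambda>0$.*

*(iii) For the SVM with $n=d$, modifying one feature requires $n(n-1)$ reads whenever the new matrix lies in the open set*

$$\Omega=\{Z\text{ invertible}:\ \lambda n(ZZ^\top)^{-1}\mathbf 1\in(0,1)^n\}.$$

The proof is in Appendix A.4. Parts (i) and (ii) apply to every absolutely continuous distribution of the data, so noise does not help there. By contrast, under Property C with constant $\kappa$, Theorem 2 modifies a feature of the SVM and outputs all coefficients with $O((n+d)\log^2n)$ expected reads.

Part (iii) has two consequences.

- *Property C cannot simply be dropped.* For $\lambda\le1/9$, the set $\Omega$ contains $(\mathbf 1\mathbf 1^\top+I)/(3\sqrt n)$, for which all dual variables equal $9\lambda n^2/(n+1)^2$.
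- *A polynomial dependence on $\kappa$ is necessary.* Take $\lambda=1/(17n)$ and rows $\xi_i(H_i/(2\sqrt n)+\zeta_i)$. Here $H$ is a Hadamard matrix, $\xi_i$ is uniform on $[1/2,1]$, and $\zeta_i$ is small uniform noise whose first coordinate is redrawn by the modification. Property C holds with $\sigma=1/8$, so $\kappa=O(n)$. At $\zeta=0$ the dual variables are $4\lambda n/\xi_i^2\le16/17$, so the matrices lie in $\Omega$ if the noise is small enough. The $n$ modifications and $n$ queries then need $\Omega(\kappa)$ reads each on average.

Theorem 4 concerns exact outputs. It does not exclude fast approximation to finite precision.

## 6 Conclusions

Under a margin density assumption, the SVM and quantile regression can be re-trained exactly at a cost proportional to the size of the modification, in all three scenarios of [1]. For the squared hinge and logistic losses, no analytic method can do the same. Our time bounds are expected and amortized, and they assume modifications that do not react to the algorithm's outputs. They are most informative when $\kappa$ is small compared with $n$. The best exponent of $\kappa$, the need for the factor $\mu$, and practical performance remain open.

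## Appendix A Proofs

We begin with four lemmas.

**Lemma 1** (cf. [14]). *Changing $p$ rows moves $w$ by at most $2p\rho$. Setting $p$ rows to zero moves it by at most $p\rho$.*

*Proof.* Let $v=\tilde w-\hat w$. By (3),

$$\|v\|^2/\rho=\sum_i(\tilde\alpha_i\tilde z_i-\hat\alpha_i\hat z_i)^\top v.$$

An unchanged row contributes $(\tilde\alpha_i-\hat\alpha_i)(\tilde r_i-\hat r_i)\le0$ by (4). A changed row contributes at most $2\|v\|$, and at most $\|v\|$ if $\tilde z_i=0$. ∎

**Lemma 2.** *Under Property C, at any fixed time, for any set $I$ of $p$ rows and nonrandom $\delta_i\ge0$,*

$$\Pr\big(|r_i|\le\delta_i\text{ for all }i\in I\big)\le\prod_{i\in I}\frac{\delta_i+p\rho}{\sigma}.$$

*Proof.* Let $w^\circ$ be the solution with the rows in $I$ set to zero. It depends only on the histories outside $I$, and $\|w^\circ\|\le1/\lambda$ by (3). By Lemma 1, the event implies $|z_i^\top w^\circ-\tau_i|\le\delta_i+p\rho$ for all $i\in I$. Condition on the histories outside $I$, and apply independence and (6). ∎

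**Lemma 3.** *Under Property C, fix a time and nonrandom $f_i\in[0,1]$ and $\delta_i\ge0$. Put*

$$X=\sum_if_i\mathbf 1\{|r_i|\le\delta_i\},\qquad M=\sum_if_i(\delta_i+\rho)/\sigma.$$

*Then $\|X\|_{L^p}\le p^2(1+M)$ for every integer $p\ge1$.*

*Proof.* Expand $X^p$, and group the index tuples by the partition of $[p]$ that records which indices coincide. There are at most $p^p$ partitions. Since $f_i\le1$, repeated factors can be dropped. By Lemma 2, a partition with $j$ parts contributes at most $(pM)^j\le(1+pM)^p$ to the expectation. ∎

**Lemma 4.** *Let $\mathcal Z$ and $\mathcal X$ be connected open sets of old matrices and new values. Suppose that the new solution $w(Z,x)$ is analytic on $\mathcal Z\times\mathcal X$. Suppose also that for some $Z_0\in\mathcal Z$ and some $N$-dimensional space $\mathcal V$ of matrices, no nonzero $B\in\mathcal V$ satisfies $D_Zw(Z_0,x)[B]=0$ for all $x\in\mathcal X$. Then, for almost every $Z$ and almost every $x$, an exact analytic method reads at least $N$ numbers.*

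*Proof.* The functionals $B\mapsto D_Zw_j(Z_0,x)[B]$ span the dual of $\mathcal V$. Choose a basis among them, indexed by pairs $(j_l,x_l)$ for $l\in[N]$. Let $J(Z,x_1,\dots,x_N)$ be the determinant of the corresponding functionals at $Z$, on a fixed basis of $\mathcal V$. The function $J$ is analytic, and $J(Z_0,\cdot)$ is not identically zero.

Fix a ball $O\subset\mathcal X$ with rational center and radius. By analyticity we may choose the $x_l$ in $O$, with $J(Z_0,x_1,\dots,x_N)\ne0$. Then

$$\Gamma(Z)=\big(w_{j_l}(Z,x_l)\big)_{l\in[N]}$$

is a submersion outside a null set. So preimages of null sets under $\Gamma$ are null.

Fix a map $G$ of the family that takes $T<N$ stored numbers. Let $E(G,O)$ be the set of $Z$ for which some $h\in\mathbb R^T$ satisfies $w(Z,\cdot)=G(h,\cdot)$ on $O$. The set $\Gamma(E(G,O))$ lies in a smooth image of an open subset of $\mathbb R^T$, and is therefore null in $\mathbb R^N$. Hence $E(G,O)$ is null, and so is the union over all such $G$ and $O$.

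Now suppose that, for some $Z$, the method reads fewer than $N$ numbers on a non-null set of $x$. There are only countably many pairs $(G,h)$ for this $Z$, so one of them gives $w(Z,x)$ on a non-null set. By analyticity it does so on some ball $O$. Thus $Z$ belongs to the null union above. ∎

### A.1 Proof of Theorem 1

By (3) and (5), $\|\hat w\|_\infty\le\beta/\lambda$. Since $\|\tilde z_i-\hat z_i\|_1\le2\beta q_i$, we have $|(\tilde z_i-\hat z_i)^\top\hat w|\le a_i$. Case (i) now follows from Lemma 1 and

$$\tilde r_i-\hat r_i=(\tilde z_i-\hat z_i)^\top\hat w+\tilde z_i^\top(\tilde w-\hat w).$$

For Case (ii), apply the old dual solution to the new data by setting

$$w'=\rho\tilde Z^\top\hat\alpha,\qquad r_i'=\tilde z_i^\top w'-\tau_i.$$

Then $\|w'-\hat w\|_1\le2\rho\beta\sum_lq_l$, so $|\tilde z_i^\top(w'-\hat w)|\le2\rho\beta^2\sum_lq_l\le c$. With $e_i=a_i+c$, this gives

$$|r_i'-\hat r_i|\le e_i. \tag{13}$$

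Let $\Delta=\tilde\alpha-\hat\alpha$ and $v=\tilde w-w'=\rho\tilde Z^\top\Delta$. Then

$$\|v\|^2/\rho=\sum_i\Delta_i\,\tilde z_i^\top v=\sum_i\Delta_i(\tilde r_i-r_i').$$

If $|\hat r_i|>e_i$, then $r_i'$ has the same strict sign as $\hat r_i$. Hence $\hat\alpha_i\in S(r_i')$, and the $i$-th term is nonpositive by (4).

Every other term is at most $\|v\|$. It is also at most $e_i$, by (4), (13) and

$$\Delta_i(\tilde r_i-r_i')=\Delta_i(\tilde r_i-\hat r_i)+\Delta_i(\hat r_i-r_i').$$

Let $\Phi$ denote the sum in (8). If $\|v\|>\rho$, then

$$\frac{\|v\|^2}{\rho}\le\sum_{i:\,|\hat r_i|\le e_i}\min\{e_i,\|v\|\}\le\frac{\|v\|}{\rho}\,\Phi.$$

Thus $\|v\|\le\max\{\rho,\Phi\}$ in all cases. Together with (13), this gives $|\tilde r_i-\hat r_i|\le e_i+\|v\|\le a_i+U$. The last assertion of the theorem follows from (3). ∎

### A.2 Proof of Theorem 2

**Correctness.** Inequality (10) holds initially, and an inspection preserves it. Step 3 terminates because each row is inspected at most once and added at most once in a block. When it terminates,

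$$|\hat r_i|>a_i+U\qquad\text{for all }i\notin W. \tag{14}$$

In a short block $U\ge c$, so (14) shows that every row in the sum (8) lies in $W$. The algorithm's $U$ therefore equals (8), and Theorem 1(ii) applies by (9). In a long block Theorem 1(i) applies.

In either case, (14) implies that every optimal dual solution agrees with $\hat\alpha$ outside $W$. Step 4 therefore solves (2). Theorem 1 also gives

$$|\tilde r_i|\ge|\hat r_i|-a_i-U\ge(K_i-a_i)-(\Theta+U),$$

so closing a block preserves (10).

**Implementation.** Besides $\hat w$ and $\hat\alpha$, we maintain the following for the current rows:

$$g=\rho\sum_{i\notin W}\hat\alpha_iz_i,\qquad Q_{il}=z_i^\top z_l,\qquad p_i=z_i^\top g\qquad(i,l\in W).$$

Step 4 maximizes $\sum_{i\in W}(\tau_i-p_i)\alpha_i-\frac\rho2\alpha_W^\top Q\alpha_W$ over the box, and the solution has the form (7). This completes the proof of (i).

We also keep $h_i=(z_i-\hat z_i)^\top\hat w$ for the modified rows, and the last block in which each row was inspected. The rows outside $W$ are kept in a binary heap ordered by $K_i-a_i$. The costs are as follows.

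- *Adding $\delta$ to $z_{ij}$* changes $h_i$ by $\delta\hat w_j$. If $i\notin W$, it changes $g_j$ by $\rho\hat\alpha_i\delta$, and each $p_l$ by $z_{lj}$ times that amount. If $i\in W$, it changes $p_i$ by $\delta g_j$, each $Q_{il}$ with $l\ne i$ by $\delta z_{lj}$, and $Q_{ii}$ by the change in $z_{ij}^2$. Step 2 thus costs $O(k_t(1+|W|)+\log n)$.
- *An inspection* computes $\hat r_i=z_i^\top\hat w-h_i-\tau_i$ and updates the heap, at cost $O(s+\log n)$.
- *Adding $i$ to $W$* computes the $Q_{il}$, subtracts $\rho\hat\alpha_iz_i$ from $g$, and updates $p$, $U$ and the heap. This costs $O(s(1+|W|)+\log n)$.
- *Closing a block* adds $\rho\sum_{i\in W}\alpha_iz_i$ to $g$, copies the coordinates of $g$ touched in the block into $\hat w$, and returns $W$ to the heap. It does not change any $K_i-a_i$, and only modified rows need their $a_i$ and $h_i$ reset. This costs $O((s+\log n)|W|+\sum k_t)$.

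**Size of the working set.** Fix a block. Its endpoints are nonrandom; the last block is cut off at time $T$. From now on, $a_i$ and $U$ denote their values at the end of the block. Both only increase within it, so at all times

$$W\subseteq\{i:|\hat r_i|\le a_i+U\}.$$

In a long block we set aside the modified row, which adds at most $1$ to each sum over rows below. In both kinds of block, the remaining $a_i$ are then nonrandom and satisfy $\sum_ia_i\le2\sigma$.

Put $Y=U/\rho\ge1$. In a long block $Y=2$. In a short block $c/\rho=2/\kappa\le2$, so $Y\le3+\Phi/\rho$. Apply Lemma 3 to $\Phi/\rho$, with $\delta_i=e_i=a_i+c$ and $f_i=\min\{e_i/\rho,1\}$. Since $f_i(e_i+\rho)\le2e_i$ and $\sum_ie_i\le4\sigma$, we have $M\le8$. Hence

$$\|Y\|_{L^p}\le3+9p^2. \tag{15}$$

For nonrandom $x\ge1$, let $N(x)=|\{i:|\hat r_i|\le a_i+x\rho\}|$. Lemma 3 applies with $M\le2+\kappa(x+1)\le4\kappa x$, and gives $\|N(x)\|_{L^p}\le5p^2\kappa x$. By the Cauchy–Schwarz inequality,

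$$\mathbb E\,N(Y)^p\le\sum_{j\ge1}\mathbb E\big[N(j+1)^p\mathbf 1\{Y\ge j\}\big]\le\sum_{j\ge1}\big(20p^2\kappa(j+1)\big)^p\Pr(Y\ge j)^{1/2}.$$

By (15) with exponent $2p+4$ and Markov's inequality, $\Pr(Y\ge j)^{1/2}=O_p(j^{-p-2})$. The sum is therefore $O_p(\kappa^p)$, which proves (ii).

**Number of inspections.** For a block $B$, let $\hat r_i(B)$ be the residual at its start, and let $u_i(B)=a_i+U>0$ at its end. Define

$$\Psi(B)=\sum_i\frac{u_i(B)}{|\hat r_i(B)|+u_i(B)}.$$

Let $B_0<B_1$ be consecutive blocks in which row $i$ is inspected, and put $\Sigma=\sum_{B_0\le B\le B_1}u_i(B)$. Just before the second inspection,

$$K_i-\Theta=|\hat r_i(B_0)|-\sum_{B_0\le B<B_1}u_i(B).$$

The test in Step 3 shows that this is at most $u_i(B_1)$, so $|\hat r_i(B_0)|\le\Sigma$. By Theorem 1, every $B$ with $B_0\le B\le B_1$ satisfies

$$|\hat r_i(B)|+u_i(B)\le|\hat r_i(B_0)|+\Sigma\le2\Sigma.$$

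Row $i$ therefore contributes at least $1/2$ to $\sum_{B_0\le B\le B_1}\Psi(B)$. For a given row, each block lies in at most two such intervals. Hence there are at most $4\sum_B\Psi(B)$ inspections after initialization.

It remains to bound $\mathbb E\,\Psi(B)$. Let $\Lambda=\lceil\log_2n\rceil$ and $X_l=|\{i:|\hat r_i|\le2^l(a_i+\rho)\}|$. Since $u_i\le Y(a_i+\rho)$ and $Y\ge1$, a dyadic decomposition gives

$$\Psi(B)\le1+Y\sum_i\min\Big\{1,\frac{a_i+\rho}{|\hat r_i|}\Big\}\le1+Y\Big(1+\sum_{l=0}^{\Lambda}2^{1-l}X_l\Big).$$

Lemma 3 applies to $X_l$ with $M\le2^l(2+\kappa)+\kappa$, so $\|X_l\|_{L^2}=O(2^l\kappa)$. By (15) and the Cauchy–Schwarz inequality, $\mathbb E\,\Psi(B)=O(\kappa\log n)$.

**Total cost.** Give modification $t$ the weight $\min\{1,k_t/b\}$. Every block except the last, together with the first modification of the next block, has weight at least $1$. Each modification is counted at most twice in this way, so the number of blocks is at most

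$$1+2\sum_t\min\{1,k_t/b\}=1+\frac2s\sum_t\min\{s,\mu\kappa k_t\}.$$

The expected cost charged to a block for inspections, additions to $W$ and closing is

$$O\big(\kappa(s+\log n)\log n+s\kappa^2\big)=O\big(s\kappa(\kappa+\log^2n)\big).$$

The remaining expected cost is $O(\kappa k_t+\log n)$ for modification $t$. It is absorbed in (11) because $\min\{s,\mu\kappa k_t\}\ge k_t/2$. This proves (iii). ∎

### A.3 Proof of Theorem 3

The function $F$ is $\gamma^{-1}$-Lipschitz, and $F(\tau_{il})=V_{il}$ has density at most $R$. So $\Pr(|\tau_{il}-x|\le u)\le2Ru/\gamma$ for all $x$ and $u>0$. The rows are nonrandom, so Property C holds with $\sigma=\gamma/(2R)$. Each modification is applied to $R$ copies, and the cost follows from Theorem 2.

Fix $t$, and write $w_\phi=w_\phi^{(t)}$ and $x_i=w_\phi^\top z_i^{(t)}$. These quantities are nonrandom. Put

$$\xi_i=\frac1R\sum_{l\in[R]}\mathbf 1\{\tau_{il}>x_i\}+\phi'(x_i).$$

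We have $\tau_{il}>x_i$ exactly when $V_{il}>F(x_i)$, so $\mathbb E\,\xi_i=0$. At most one of the $R$ indicators is random, so $\xi_i$ ranges over an interval of length $1/R$. The $\xi_i$ are independent.

Optimality in (12) gives $\lambda w_\phi=-n^{-1}\sum_i\phi'(x_i)z_i$. Hence $-n^{-1}\sum_i\xi_iz_i$ is a subgradient at $w_\phi$ of the hinge objective on the $nR$ rows. That objective is $\lambda$-strongly convex, so

$$\|w^{(t)}-w_\phi\|\le\frac{D}{\lambda n},\qquad D:=\Big\|\sum_i\xi_iz_i\Big\|.$$

Independence gives $\mathbb E D^2\le n/(4R^2)$. Changing one $\xi_i$ changes $D$ by at most $1/R$. The bounded differences inequality [18] therefore gives

$$\Pr\Big(D>\frac{\sqrt n}{2R}+u\Big)\le\exp(-2u^2R^2/n).$$

Taking $u=\sqrt{2n\ln(1/\delta)}/(2R)$ completes the proof. ∎

### A.4 Proof of Theorem 4

We check the hypothesis of Lemma 4 in each part. By symmetry, the modified entry is $(1,1)$ and the modified feature is the first.

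In (ii), the least squares solution has $\lambda\|w\|^2\le1$, by comparison with $w=0$. For $\lambda>1$ all its margins are below $1$, so it also solves the squared hinge problem. It thus suffices to treat least squares.

For least squares and for the logistic loss, $w$ is analytic in the data by the implicit function theorem. Moreover $w=\rho Z^\top\alpha$ with $\alpha_i=-\phi'(z_i^\top w)$. Choose $Z_0$ with columns $2,\dots,d$ equal to zero, and let $B$ be supported on those columns. Then

$$D_Zw_j(Z_0,x)[B]=\rho\sum_iB_{ij}\,\alpha_i(x)\qquad(j\ge2), \tag{16}$$

where $\alpha(x)$ belongs to the problem with the first column alone.

*(i)* Let the entries $c_2,\dots,c_n$ of the first column of $Z_0$ be distinct and positive. Put $f(u)=1/(1+e^u)$. The coefficient $w_1(x)$ satisfies

$$\lambda nw_1=xf(xw_1)+\sum_{i\ge2}c_if(c_iw_1).$$

It is not constant in $x$, because for constant $w_1$ the right side has derivative $1/2$ at $x=0$. So its range contains an interval.

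The functions $u\mapsto f(c_iu)$ are linearly independent on any interval, since they are analytic on $\mathbb R$ and decay at distinct rates as $u\to+\infty$. Thus $\alpha_2(\cdot),\dots,\alpha_n(\cdot)$ are linearly independent. By (16), Lemma 4 applies to the matrices supported on rows $2,\dots,n$ and columns $2,\dots,d$, with $N=(n-1)(d-1)$.

*(ii)* With first column $x$, we have

$$\alpha(x)=\mathbf 1-\frac{x^\top\mathbf 1}{\|x\|^2+\lambda n}\,x.$$

Taking $x=0$ and small multiples of the coordinate vectors shows that these vectors span $\mathbb R^n$. By (16), Lemma 4 applies with $N=n(d-1)$.

*(iii)* If the new matrix $\tilde Z$ lies in $\Omega$, then $w=\tilde Z^{-1}\mathbf 1$ and $\alpha=\lambda n(\tilde Z\tilde Z^\top)^{-1}\mathbf 1$ satisfy (3), with all residuals zero. So $w$ is analytic there. The coefficient $w_1$ is a nonzero rational function and vanishes only on a null set. Cover the remaining open set of pairs (old matrix, $x$) by countably many products of balls contained in it.

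On each product, $D_xw=-w_1\tilde Z^{-1}$ is invertible. Hence, for a fixed old matrix, $w$ fills an open set as $x$ varies. For $B$ supported on columns $2,\dots,n$, we have $D_Zw[B]=-\tilde Z^{-1}Bw$. This vanishes for all $x$ only if $B=0$. Lemma 4 applies with $N=n(n-1)$. ∎
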